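# Knowing When to Stop: Near-Optimal Time-Bounded Synthesis for Turn-Based Priced Timed MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controllers for priced timed Markov decision processes are usually learned by simulation up to a time bound, with no way of telling how far they are from optimal. We prove that the optimal time-bounded expected cost is computable to any precision, together with a near-optimal strategy given by a finite table. The number of clocks is arbitrary, and no continuity or non-Zeno assumption is made. The processes are turn-based: each delay is either chosen by the controller or decided by a race between exponential distributions and uniform distributions on intervals. Prices are attached to locations, and Zeno runs pay a finite worst-case charge.

Three further results mark the limits of the theorem. Near-optimal strategies may need a number of steps that is a tower of exponentials in the time bound. Exact comparison with a threshold is undecidable, as conjectured by Akshay et al. In general stochastic timed games, which add an adversary and uniform delays on unions of intervals, the time-bounded value cannot be approximated.

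## 1 Introduction

Priced timed Markov decision processes (PTMDPs) [9] combine the clocks of timed automata with random delays, prices and a controller. Uppaal Stratego [10] searches for strategies that minimize their expected cost up to a time bound. Jaeger et al. [16] improved this search by learning on successively refined partitions.

The convergence theorem of [16] assumes a bounded number of steps and a continuous transition density. A PTMDP need have neither. Its clocks advance together, so the successors of a state lie on finitely many lines, and a time bound does not limit the number of steps. This leaves a basic question: can *any* algorithm stop with a guarantee that its strategy is within $\varepsilon$ of the optimum?

Two features make the question hard. A uniform delay can reveal the ratio of two arbitrarily small time differences, so the optimal cost is not uniformly continuous in the clock values. Also, a controller approaching a deadline can repeat a random experiment arbitrarily often, so an outcome of tiny probability cannot be ignored.

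We answer the question positively for turn-based PTMDPs with location prices and delays drawn from intervals (Theorem 1). We first show that the optimal cost is uniformly continuous in the *ratios* of time differences (Theorem 2). We then show that, for functions with this kind of continuity, a small enough error in the Bellman inequality does not accumulate, however long the run. This yields finite certificates of near-optimality. Section 5 proves the three hardness results stated in the abstract.

*Related Work:* The guarantees for partition abstractions in [16, 15] require continuity and bounded step horizons. Time-bounded values can be approximated for continuous-time Markov games [12], which have no clocks. Bertrand and Schewe [6] prove that optimal control exists for timed automata with exponential delays. For stochastic timed automata without a controller [5], approximation schemes are known under decisiveness assumptions [4].

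Stochastic timed games were introduced by Bouyer and Forejt [7]. Akshay et al. [1] proved the exact time-bounded problem undecidable for two players and chance, and conjectured the same for one player and chance. Vialard and Ouaknine [18] recently proved time-bounded approximability for weighted timed games, which have no randomness.

Our metric comes from the compactification of configuration spaces by ratios [13, 17]. End components [11] are the standard tool for certifying value bounds in finite MDPs [8, 14]. We also use randomly shifted grids, as in [2], and a square-root estimate of the kind familiar from asymptotic regularity [3].

## 2 Priced Timed MDPs and Expected Cost

A *guard* is a conjunction of constraints $x\bowtie c$, where $x$ is a clock, $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. Its *window* at time $t$ is the interval of times $t'\ge t$ at which it will hold if no clock is reset.

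**Definition 1 (Turn-based PTMDP).** *A turn-based PTMDP has $k$ clocks and finitely many locations. Each location has a rational price rate, a rational final price, and finitely many actions of two kinds.*

- *A* controlled *action has a guard. The controller picks any time in its window.*
- *A* random *action has a list of components, each with a guard and a positive rational rate. Each component with a nonempty window independently draws a time. The draw is uniform if the window is bounded (possibly a single point). Otherwise it is the left end plus an exponential delay. The earliest draw wins, with ties broken by list order.*

*At the resulting time, a location and a set of clocks to reset are drawn from a rational distribution. It may depend on the action, the winner and the truth values of finitely many guards. An action is available if it has a nonempty window, and we assume that some action always is.*

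This covers controllers that either act at once or wait for the environment. It does not let the controller interrupt a random delay at a freely chosen moment.

**Definition 2 (Expected cost).** *A run starts in the initial location with all clocks zero and stops at time $T\in\mathbb N$. Steps scheduled at times $\ge T$ are not executed. Its cost is the integral of the price rate plus the final price of its last location. A* Zeno *run, which makes infinitely many steps before $T$, pays the largest rate for its unused time and the largest final price. The optimal cost is the infimum of the expected cost over all measurable, randomized, history-dependent strategies.*

Time-bounded reachability is the case of zero rates and final prices $0$ and $1$.

**Theorem 1.** *There is an algorithm that, given a turn-based PTMDP, $T\in\mathbb N$ and a rational $\varepsilon>0$, computes the optimal cost to within $\varepsilon$ and an $\varepsilon$-optimal strategy given by a finite table.*

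*Example 1.* There are six clocks $x_1,x_2,x_3,y_1,y_2,y_3$. A *trial* consists of three successive delays, each uniform up to a given deadline.

In round 0 the deadline is time 1, and a trial resets $x_1,x_2,x_3$ in turn, at times $p_1<p_2<p_3$. After each trial the controller either tries again or accepts. Accepting starts the next round at time $p_1+1$, with deadline $p_3+1$. Its trials reset the other three clocks, and the run *fails* if a delay ends after $p_2+1$. Later rounds continue in the same way. Failure has final price 1, and all other prices are 0.

The risk in a round depends on $(p_3-p_2)/(p_3-p_1)$, however close the three times are.

**Normal Form.** We subtract all rates and final prices from their respective maxima and rescale. This gives nonnegative *rewards* with total at most 1, and a Zeno run simply collects nothing further. Let $V(s)$ be the supremum of the expected reward from state $s$.

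The *points* of a state are the following times and their integer translates:

- the current time $t$ and the last reset time of each clock;
- a saved copy of each reset time, taken at the last integer time;
- the constants $0$ and $1/2$.

Points of the last two kinds are called *stops*. They divide a run into at most $(k+2)T$ *phases*, each of length at most $1/2$. Let $e$ be the first stop after $t$, and call $(t,e)$ the *arc*. No point lies in the arc, so no guard changes its truth value there.

The *control state* consists of the location, any action in progress, the integer parts of $t$ and of the reset times, and the order of the fractional parts of all points, including ties. We keep only the finitely many reachable control states.

Uniform and exponential delays can be described by hazard rates, so we may interrupt every delay at every stop. We obtain an equivalent process in which each action belongs to one control state and has one of three forms.

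- An *instant* action takes no time. It resets one clock, or draws the next control state from a fixed rational distribution.
- A *free* action moves to a time in the arc chosen by the controller.
- A *race* has components whose hazard rates at time $t'$ are constant or equal to $1/(b-t')$. The *deadline* $b\ge e$ is a point specified by the control state. The first component to fire before $e$ determines the next control state. If none fires, time advances to $e$.

Free actions and races are *timed*. A clock reset in the current phase has deadlines at least $e+1/2$. Its hazard rates are therefore bounded and Lipschitz in its reset time.

We often let the controller *imitate* a strategy by maintaining a virtual run, related to the real one by an increasing change of time. If the transported hazard rates differ by at most $\varepsilon$ in integral, the virtual run can be coupled to agree with a genuine one with probability at least $1-\varepsilon$. No information arrives during a free action, so we may regard its end as being decided along the way.

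Constants in $O(\cdot)$ are computable from the PTMDP and $T$.

## 3 Approximation by Ratios

**Definition 3 (Ratio distance).** *The ratio of a triple $p_1<p_2<p_3$ is $(p_2-p_1)/(p_3-p_1)$. For states with the same control state, $d(s,s')$ is the largest difference between the ratios of corresponding triples of points with $p_3\le p_1+1$. For other pairs, $d(s,s')=1$.*

The triples $(0,p,1)$ show that corresponding points differ by at most $d(s,s')$. Up to translation there are finitely many triples, and bounds on their ratios are linear constraints. We can therefore compute a finite $\eta$-net of rational states for every $\eta>0$.

We use two elementary estimates.

**(R1)** Moving each point of a triple by at most $\kappa$ times its diameter, preserving order, changes its ratio by $O(\kappa)$.

**(R2)** Suppose three points lie on one side of $z$, at distances $v>v\exp(-g)>v\exp(-g')$, where $g'=\infty$ is allowed. Their ratio is $(1-\exp(-g))/(1-\exp(-g'))$ or one minus this. By concavity, multiplying $g$ and $g'$ by factors in $[1-\kappa,1+\kappa]$ changes it by $O(\kappa)$.

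A set $C$ of consecutive points is a *$\kappa$-cluster* if its diameter is at most $\kappa$ times its distance from all other points. To *collapse* $C$ to $z\in C$ is to delete the other points of $C$, and likewise in every translate.

**Lemma 1.** *Let $C$ be a $\kappa$-cluster in two configurations with the same order. Suppose their ratios agree to within $\eta$, both inside $C$ and after collapsing $C$ to $z$. Then all their ratios agree to within $\eta+O(\kappa)$.*

*Proof.* Take a triple that is not inside one translate of $C$. Replace each of its points in a translate of $C$ by the corresponding translate of $z$. By (R1), its ratio changes by $O(\kappa)$. The result is a triple of the collapsed configuration, or has the same ratio 0 or 1 in both configurations. □

### 3.1 Crossing Many Scales

Two states can be close although a cluster is far smaller in one than in the other. A run approaching that cluster may then take very different numbers of steps in the two cases. We first study this in an idealized setting.

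Fix a phase and an *anchor* $z$. In the *homogeneous process*, time stays on one side of $z$ and is measured by $u=\pm\ln|t-z|$, with the sign that makes $u$ increase. Each race component has rate 0 or 1 in $u$, as prescribed by the control state.

Fix a margin $M\ge1$. For $\lambda>2M$, the *block* $H_\lambda$ is this process for $u\in(0,\lambda]$, started with a timed action in progress. A Zeno run of the block has *summary* $\bot$. The summary of any other run records:

- the action in progress at the end, and the set of clocks that were reset;
- which of these clocks are *kept*, meaning that their last reset lies in $[M,\lambda-M]$;
- the ratios of the triples formed by the kept reset times and $z$.

Suppose summaries $S,S'$ have the same action and reset set, and every clock kept in $S$ is kept in $S'$. Then $\rho(S,S')$ is the largest difference of ratios over the triples of $S$. Put $\rho(\bot,\bot)=0$, and $\rho=1$ in all other cases. This directed distance satisfies the triangle inequality.

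In the product $H_\lambda H_\mu$, two blocks are played in succession, each with its own margins. A clock takes its status from the last block that reset it. In a triple involving both blocks, the points of the block nearer to $z$ are replaced by $z$. A Zeno run again has summary $\bot$.

For blocks or products $F,G$, let $\delta(F,G)$ be the infimum of the $\varepsilon$ with the following property. For each initial action and each strategy in either experiment, with summary $S$, some strategy in the other has a summary $S'$ that can be coupled to $S$ with $\mathbb E\rho(S,S')\le\varepsilon$.

This is a pseudometric. It is totally bounded, because total boundedness passes from summaries to their laws under the coupling distance, and then to sets of laws under the Hausdorff distance. For blocks,
$$\delta(FG,F'G')\le\delta(F,F')+\delta(G,G').\tag{1}$$
Indeed, play the matching strategy in $F'$, and sample a virtual run of $F$ from its conditional law under the coupling. Then match the continuation of that run in $G'$. The distance between the product summaries is at most the sum of the two distances. Here and below, matching strategies can be selected measurably from a finite net, with arbitrarily small extra error.

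**Lemma 2.** *For fixed $M$, $\ \limsup_{\lambda,\mu\to\infty}\delta(H_\lambda,H_\mu)=O(\exp(-M))$.*

*Proof. Stretching.* For $\lambda\ge4M$ we have
$$\delta(H_\lambda,H_\mu)=O\big(|\lambda-\mu|/\sqrt\lambda\big).\tag{2}$$
We may assume the right side is small. Use the change of time that preserves both margins and is affine between them. Its slope is $1+\kappa$ with $|\kappa|=O(|\lambda-\mu|/\lambda)$. It preserves the kept clocks and, by (R2), changes ratios by $O(|\kappa|)$.

Drive the races by a fixed number of independent rate-one Poisson processes. Changing their rates by a factor $1+O(|\kappa|)$ over length $O(\lambda)$ has relative entropy $O(\kappa^2\lambda)$. Pinsker's inequality gives (2).

*Cutting.* As $\min(\lambda,\mu)\to\infty$,
$$\delta(H_\lambda H_\mu,H_{\lambda+\mu})\le O(\exp(-M))+o(1).\tag{3}$$
A run of the product is a run of $H_{\lambda+\mu}$, in which its kept clocks remain kept. Kept times from different blocks are at least $2M$ apart in $u$, so (R1) gives one direction.

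Conversely, cut a run of $H_{\lambda+\mu}$ at $\lambda+\xi$, where $\xi$ is independent and uniform in $[0,w]$ with $w=\min(\lambda,\mu)^{1/4}$. With probability $1-O(M/w)$, no last reset is within $M$ of the cut. All kept clocks are then kept in $H_{\lambda+\xi}H_{\mu-\xi}$, with ratio error $O(\exp(-M))$. By (1) and (2), this product is at distance $o(1)$ from $H_\lambda H_\mu$.

*Comparing limits.* Let $\lambda_n,\mu_n\to\infty$. Pass to subsequences along which $H_{\lambda_n}$ and $H_{\mu_n}$ converge, in the completion, to $F$ and $G$. By (1), $H_{\lambda_n}H_{\mu_m}$ has a limit $P$ as $n,m\to\infty$.

Let $m\to\infty$ first. Then (2) and (3) give $\delta(P,G)=O(\exp(-M))$. Letting $n\to\infty$ first gives $\delta(P,F)=O(\exp(-M))$. The triangle inequality finishes the proof. □

### 3.2 Continuity of the Value

**Theorem 2.** *For every turn-based PTMDP and time bound, $V$ is uniformly continuous with respect to $d$.*

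*Proof.* We use backward induction over the phases. At time $T$, the value depends only on the control state. Assume uniform continuity in all later phases, and take states of the current phase with $d(s_n,s'_n)\to0$. It suffices to show that $V(s_n)-V(s'_n)\to0$ along a subsequence. We may therefore assume that the control state is constant and all ratios converge.

*Step 1: two elementary changes.* Call a set of consecutive points, not all equal, *vanishing* if it is an $o(1)$-cluster. This depends only on the limiting ratios, so both sequences have the same vanishing sets. Any two are nested or disjoint.

Take two adjacent distinct points. Let $D$ be the diameter of the smallest vanishing set containing both, or 1 if there is none. Their distance divided by $D$ has the same limit in both sequences. That limit is positive, since otherwise a maximal chain of distances $o(D)$ would form a smaller vanishing set.

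Go through the vanishing sets from largest to smallest. Rescale each in $s_n$ to its diameter in $s'_n$, together with its translates, keeping $0$ and $1/2$ in place. Distances on larger scales change by factors $1+o(1)$. It is thus enough to treat two cases:

- **(E1)** All corresponding distances agree up to factors $1+o(1)$.
- **(E2)** The states differ by rescaling one set $C$ that is vanishing in both.

Both cases are symmetric, so we need only imitate from $s'_n$ an arbitrary strategy from $s_n$. Call the at most $k$ reset times of this phase that are not overwritten before its end the *survivors*. We compare the configurations formed by the initial points and the survivors. If these are close, then so are the states that begin the next phase, and the induction hypothesis applies.

*Step 2: affine imitation.* Suppose that (E1) holds, or that (E2) holds and the translates of $C$ contain both ends of the arc or neither. Use the affine map between the two arcs.

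Normalize both arcs to length 1. If a deadline lies at distances $a$ and $a'$ beyond their ends, the hazard rates differ in integral by at most
$$\min\{\,|\ln(a/a')|,\ 1/a+1/a'\,\},$$
and by 0 if $a=a'$. In each of the present cases this tends to zero for every initial deadline.

All positions differ by $o(1)$. Hence constant rates, deadlines of newly reset clocks and accumulated rewards also contribute $o(1)$. The final configurations again differ by (E1) or (E2). Their distance is $o(1)$, by Lemma 1 in the second case.

*Step 3: a cluster at one end.* Otherwise we may take $C$ to contain exactly one end $z$ of the arc. Let $c_n$ be its diameter in $s_n$, and $D_n$ the distance from $z$ to the nearest point outside $C$. Fix $M$, and independently draw $Z$ with $\ln Z$ uniform in $[M,M+M^2]$.

Divide the virtual arc by distance from $z$ into an *inner part* below $Zc_n$, an *outer part* above $D_n/Z$, and the *passage* between them. Imitate the outer part by the affine map between the arcs. Imitate the inner part by the affine map that rescales $C$. The remaining part of the real arc is the real passage. Both passages have logarithmic length tending to infinity.

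We compare hazard rates. If $z=e$, a deadline $e+a\in C$ has rate $v/(v+a)$ in $u=-\ln v$, where $v$ is the distance to $e$. In the inner part it is transported exactly. Its integrated difference from 1 is $o(1)$ in the outer part and at most $1/Z$ in the passage, in both runs.

All other components, and all components if $z$ is the left end, have total hazard $O(1/Z)$ in the inner part and the passage. In the outer part they agree up to $O(1/Z)+o(1)$, as in Step 2.

Thus, up to an error $O(1/Z)+o(1)$, the imitation is exact outside the passages, and both passages are blocks of one homogeneous process. In the real passage, play the matching strategy given by Lemma 2. Then sample the virtual passage from the coupling and continue. The accumulated rewards differ by $O(1/Z)+o(1)$ when the imitation succeeds.

With probability $1-O(1/M)$, no virtual survivor is within logarithmic distance $M$ of either end of the passage. All survivors in the passage are then kept. Let $\rho$ be the distance between the two summaries. If $\rho<1$, these clocks are also kept in the real run, and both final configurations have three levels:

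1. The set $C$ and the inner survivors form an $O(\exp(-M))$-cluster. Its ratios agree exactly.
2. After this is collapsed, $z$ and the survivors in the passage form another such cluster. Its ratios agree to within $\rho$.
3. After a second collapse, all distances agree up to factors $1+o(1)$.

By Lemma 1, the final states are at distance at most $\rho+O(\exp(-M))+o(1)$. By Lemma 2, $\mathbb E\rho\le O(\exp(-M))+o(1)$. Let $n\to\infty$ and then $M\to\infty$. □

## 4 Algorithms

Theorem 2 gives no computable modulus of continuity. We use it only to show that certificates exist, and the algorithm finds them by search.

### 4.1 Certificates

A function $h$ from states to $[0,1]$ is *$\gamma$-excessive* if it equals the final reward at time $T$ and
$$\mathbb E[\text{reward of the step}+h(\text{successor})]\le h(s)+\gamma$$
for every earlier state $s$ and every choice of the controller. Step rewards exclude the final reward. Over $n$ steps this allows an error of $n\gamma$. The next lemma removes the dependence on $n$.

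**Lemma 3.** *There is an algorithm that, given a turn-based PTMDP, $T$, $\varepsilon$ and an oracle for $\omega:\mathbb Q_{>0}\to\mathbb Q_{>0}$, makes finitely many queries and returns $\gamma>0$ with the following property. Suppose $h$ is measurable and $\gamma$-excessive, and that*
$$d(s,s')\le\omega(\theta)\ \Longrightarrow\ |h(s)-h(s')|\le\theta\tag{4}$$
*for every queried $\theta$. Then $V(s_{init})\le h(s_{init})+\varepsilon$.*

*Proof.* Let $Y_n\in[0,2]$ be the reward of the first $n$ steps plus $h$ of the state reached. A *stretch* is the part of a run between two almost surely finite stopping times. These may depend on the controller's private randomness and on its next choice. The *gain* of a stretch is the expected increase of $Y$.

Call a class of stretches *harmless* if, for each $\varepsilon$, we can compute by querying $\omega$ a $\gamma$ that bounds the gain by $\varepsilon$, for all initial states and strategies. Single steps are harmless.

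We prove by induction on $|A|$ that, for each set $A$ of actions of one phase, the stretches using only $A$ are harmless. This suffices, because there are at most $(k+2)T$ phases and the total reward is at most $\liminf Y_n$.

A *sweep* is a shortest stretch that uses every action of $A$. Cut a sweep, complete or not, before and after each first use of an action. This gives at most $|A|$ single steps and $|A|$ stretches that use proper subsets of $A$. So sweeps are harmless. Since $Y$ is bounded, we obtain:

$(*)$ *Stretches whose number of sweeps has a computable tail bound, tending to zero, are harmless.*

Let $R$ be the set of clocks reset by $A$. Call the current time and the reset times of $R$ *moving*, and the other points *fixed*. Fix $\theta>0$ and put $\eta=\omega(\theta)$. We bound the gain by $O(\theta)$.

Assume for now that $A$ contains a timed action, and set aside a first sweep. The current time then lies strictly between adjacent fixed points $z_0$ and $e$, and all clocks of $R$ have been reset in this phase.

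For a time in $(z_0,e)$, let $z$ be the nearer end and $v$ the distance to it. Let $K$ be a large number, to be computed in Case 2. Call the time *remote* if $v/|p-z|\notin[1/K,K]$ for every fixed point $p\ne z$. This divides $(z_0,e)$ into $O(1)$ remote and non-remote intervals. On a remote interval, $v<(e-z_0)/K$. On a non-remote interval, $\ln v$ varies by $O(\ln K)$.

It suffices to treat the stretch belonging to one such interval $I$. It ends at the latest just before a free step that leaves $I$, or just after a race that does.

If $I$ is remote and $z=e$, call a component *fast* if its deadline is within $v$ of $e$. This does not depend on the time in $I$, and fast components have rate in $[1/2,1]$ in $u=-\ln v$. In all other intervals, no component is called fast. The total hazard of the components that are not fast is $O(1/K)$ if $I$ is remote, and $O(\ln K)$ otherwise.

Consider the graph on the source states of $A$, whose edges are the outcomes of instant actions, free actions and fast components. Say that $A$ is an *end component* if every race in $A$ has a fast component, none of these outcomes leaves the graph, and the graph is strongly connected.

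**Case 1: $A$ is not an end component.** If some race has no fast component, every sweep inside $I$ contains a firing that is not fast. If the graph is not strongly connected, every two consecutive sweeps contain one. The expected number of such firings is $O(\ln K)$.

If some outcome leaves the graph, each use of its action ends the stretch with probability bounded below by a computable constant. In all three situations $(*)$ applies.

**Case 2: $A$ is an end component and $I$ is remote.** Set aside a first sweep in $I$, ending in state $s$. Let $s'$ be the last state of the stretch. Let $L$ be a large number, to be fixed below.

Except with probability $O(\exp(-L/2)+\exp(L)/K)$, only fast components fire in the whole stretch, and the last race overshoots $I$ by at most $L$ in logarithmic distance. Assume this event. We show that from $s$ the controller can reach a state close to $s'$ in boundedly many steps.

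Cut the run before each last reset of a clock in $R$, and discard everything before the first cut. This leaves at most $k$ pieces. Retain the first step of each piece, and one timed step if it has any. Remove cycles from the rest. We obtain a path of length $O(1)$ in the graph, which we call the *pattern* of $s'$. It ends in the control state of $s'$ and has the same order and ties of last resets. If $R$ is empty, the pattern is just that control state.

The *shape* of $s'$ is the vector of ratios of its moving points and $z$. Compute a finite net of shapes, and choose a representative within $\eta/4$ of that of $s'$, with the same ties. Its positive logarithmic distances lie in a computable compact subset of $(0,\infty)$. Divide each equally among the timed steps of the corresponding piece.

By (R2), meeting these targets to a computable relative accuracy produces a shape within $\eta/2$ of that of $s'$. A free step meets its target exactly. A race meets it, with the required winner, with probability bounded below independently of $K$.

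Starting from $s$, repeatedly steer to the start of the pattern and attempt it. While steering, give free steps logarithmic duration 1. Since $A$ is an end component, a failed attempt can always be repeated, as long as only fast components fire.

We can therefore compute $N$, then $L$, and then $K$, from $\theta$ and $\eta$, so that with probability at least $1-\theta$ an attempt succeeds within $N$ steps and logarithmic duration $L$. We also make the exceptional probability above at most $\theta$.

Let $s''$ be the state reached. In both $s'$ and $s''$, the fixed points nearer to $z$ than $I$ is form an $O(\exp(L)/K)$-cluster. After it is collapsed, so do $z$ and the moving points. For $K$ large enough, Lemma 1 gives $d(s',s'')\le\eta$. Applying $\gamma$-excessiveness to the $N$ steps, and then (4), we obtain
$$h(s')\le h(s)+2\theta+N\gamma .$$
The reward collected between $s$ and $s'$ is $O(\exp(L)/K)$. The gain is thus $O(\theta)$ once $\gamma\le\theta/N$.

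**Case 3: $A$ is an end component and $I$ is not remote.** Now $A$ contains no race. Let $v_0$ be the distance from $I$ to the fixed points, so that $I$ has length at most $K^{O(1)}v_0$.

Choose a small $\kappa\le\theta$. Independently of the run, draw $j$ uniformly from $\{1,\dots,\lceil1/\theta\rceil\}$. Divide the time axis into half-open *slices* of width $w=\kappa^{2j}v_0$, with a uniform offset. The number of slices meeting $I$ has a computable bound.

We treat the given strategy as virtual and construct a real one. In each slice, copy the virtual strategy until it completes a sweep inside the slice. If it does, continue the virtual run privately until it stops or is about to leave the slice, say in state $s'$. All moving points of $s'$ lie in the slice.

In the real run, steer to a free action of $A$ with the largest reward rate, and wait until the time of $s'$ unless it has passed. Then attempt the pattern of $s'$ until it succeeds, with durations proportional to those in $s'$. All delays are free. So steering and attempts can together take arbitrarily little time, and the result is an exact affine copy of the moving points of $s'$ inside the slice. Now resume copying.

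The real strategy loses arbitrarily little reward. Each reconstruction takes a number of steps with a geometric tail. Hence the number of real sweeps has a computable tail bound, and $(*)$ applies.

It remains to compare the final states. Corresponding points lie in the same slice, and within each slice they are related by one increasing affine map. The intervals $(\kappa w,w/\kappa)$ are disjoint for different $j$. So, with probability $1-O(\theta)$, any two points of the final virtual state share a slice or are at least $w/\kappa$ apart.

On this event, each triple either keeps its ratio or has its points moved by at most $\kappa$ times its diameter. By (R1), the final states are at distance $O(\kappa)$, which is at most $\eta$ for small $\kappa$. By (4), the virtual gain exceeds the real gain by $O(\theta)$.

Finally, suppose $A$ has only instant actions. If it is not an end component, Case 1 applies unchanged. If it is, then after one sweep the control state determines the state. Steering reaches $s'$ exactly, and the inequality of Case 2 follows. □

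### 4.2 Computing the Optimum

*Proof of Theorem 1.* We enumerate lower and upper bounds on $V(s_{init})$ until two of them are close enough.

*Lower bounds.* Write the end of a timed step as $t+\xi(e-t)$. In a race, a component with deadline $b$ has density $(e-t)/(b-t)\le1$ for $\xi\in(0,1)$. The joint density of $\xi$ and the winner is therefore bounded and computable, and it is Lipschitz with respect to $d$.

Let $V_n$ be the optimal reward obtainable in $n$ steps. Let $W_{n,i}$ be the same when free steps must use multiples of $2^{-i}$ for $\xi$. It is built from finite maxima and bounded integrals. On each control state, it is thus a computable, continuous function of the points in the ordinary sense.

By induction on $n$, we have $W_{n,i}\uparrow V_n$. For races this is monotone convergence. For free actions, $V_{n-1}$ is lower semicontinuous, so dyadic $\xi$ give the full supremum. Also $V_n\uparrow V$, which shows in particular that $V$ is $0$-excessive. The numbers $W_{n,i}(s_{init})$ are the required lower bounds.

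*Upper bounds.* Enumerate rational $\varepsilon'>0$, finite tables for $\omega$ with default value 1, and functions
$$h(s)=\min_{1\le j\le m}\big(c_j+\Lambda\,d(s,s_j)\big)$$
with rational data. Clip $h$ to $[0,1]$ and set it to the final reward at time $T$. Compute $\gamma$ by Lemma 3. Try to verify the hypotheses of that lemma on finer and finer nets, and output $h(s_{init})+\varepsilon'$ on success.

Such verification is sound provided the expressions checked have computable moduli of continuity. For instant actions this is immediate. For free actions, the expression is Lipschitz on configurations extended by the chosen time, and these also have computable nets.

For races, discard $\xi\notin[\kappa,1-\kappa]$ at a cost $O(\kappa)$. A triple containing the new point then has diameter at least $\kappa/2$ times that of its union with the arc. Relative positions in this union change by $O(d)$ between states at distance $d$. So the ratio changes by $O(d/\kappa)$, which gives a modulus.

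The verification therefore succeeds whenever the hypotheses hold with slack. By Theorem 2, there is an $\omega$ such that $d(s,s')\le2\omega(\theta)$ implies $|V(s)-V(s')|\le\theta/4$. Lemma 3 reads finitely many of its values. Again by Theorem 2, the enumerated functions approximate $V$ uniformly. Since $V$ is $0$-excessive, every sufficiently close $h$ passes. So the upper bounds have infimum $V(s_{init})$, and the search stops.

*The strategy.* Take $n,i$ from the final lower bound, and $\kappa\le2^{-i}$. With probability $1-O(n\kappa)$, every firing in the first $n$ steps has $\xi\in[\kappa,1-\kappa]$. Distinct points then stay at least $\kappa^n/2$ apart. On this compact set, the action values defining $W_{n,i}$ have computable Euclidean moduli.

Choose a sufficiently fine axis-parallel grid. For each step number, control state and cell, store a nearly best action, with its dyadic $\xi$ if it is free. Play arbitrarily elsewhere. This table loses as little as we wish against $W_{n,i}(s_{init})$. □

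## 5 Hardness Results

We first show that the number of steps needed has no elementary bound. Truncating runs, as in the convergence theorem of [16], can require a horizon that is a tower of exponentials of height $T-O(1)$.

**Theorem 3.** *The PTMDP of Example 1 has optimal cost 0 for every $T$. There is an absolute constant $c$ such that, if $T\ge\log^*N+c$, every strategy has probability below $1/2$ of producing a run with cost 0 and at most $N$ steps.*

*Proof.* Define the *quality* of a trial as $g=\ln\frac{p_3-p_1}{p_3-p_2}$. Its last two delays multiply the time left until the deadline by independent uniform variables $U,U'$. The qualities are therefore independent, identically distributed and unbounded. Moreover $g\le-\ln U-\ln(1-U')$, so $\mathbb E\exp(g/2)\le4$.

After quality $g$ is accepted, the steps of the next round form a rate-one Poisson process in logarithmic time, and a step beyond $g$ fails. For large $g$, that round reaches any prescribed quality with probability close to 1. Round 0 reaches any quality almost surely. Backward induction over the rounds gives optimal cost 0.

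Call a run *alive* after round $i$ if it has accepted that round and used at most $N$ steps in round 0. Let $G_i$ be the accepted quality, or 0 if the run is not alive. Round $i+1$ starts at most $1+G_i$ trials in conditional expectation. Bounding $\exp(G_{i+1}/2)$ by the sum over these trials and applying Jensen's inequality gives
$$\mathbb EG_0\le2\ln(4N),\qquad \mathbb EG_{i+1}\le2\ln(4+4\,\mathbb EG_i).$$
Hence $\mathbb EG_i\le8$ for all $i\ge\log^*N+c'$, where $c'$ is an absolute constant.

For such $i$, suppose the run is alive with probability at least $1/2$. Then it is alive with $G_i\le32$ with probability at least $1/4$. In that event the next delay fails with probability at least $\exp(-32)$. The probability of being alive therefore drops below $1/2$ within a constant number of further rounds. □

The remaining proofs reduce from the halting problem for two-counter machines. Both use *registers*, each a pair of clocks $x,y$. To *write* a register, the controller resets $x$, waits a positive time, and resets $y$. All writes must end before time 1.

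A register thus stores an interval, and the guard $x>m\wedge y<m$ holds exactly on its translate by $m\ge1$. Different registers store disjoint intervals. Locations remember which register plays which role.

The next theorem proves the conjecture of [1] on time-bounded reachability, and adapts their idea of a quadratic penalty. Its construction is also a 1½-player stochastic timed game in their sense.

**Theorem 4.** *For turn-based PTMDPs with a sufficiently large fixed number of clocks and $T=3$, it is undecidable whether the supremal probability of reaching a target is at least $1/2$. It is also undecidable whether some strategy achieves at least $1/2$.*

*Proof.* Represent counters $c_1,c_2$ after $n$ instructions by register lengths $a=2^{-n}/20$ and $a_i=a2^{-c_i}$. The controller writes the initial values and asserts them. At each instruction it writes new values and asserts the appropriate linear equations between old and new. A zero branch asserts $a_i=a$. A nonzero branch writes a spare register $a'>0$ and asserts $a_i+a'=3a/4$. Halting loses.

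With probability $1/2$, an assertion is checked and the run ends. Write it as $f=f_0+\sum_jf_jl_j=0$, where the $l_j$ are register lengths and $|f_0|+\sum_j|f_j|\le1/2$. For $m=1,2$, draw a uniform time in $[m,m+1]$. Let $Z_m$ be $f_0$, plus $f_j$ if that time lies in the translate of register $j$. Enter the target with probability $1/2-Z_1Z_2$. The check succeeds with probability $1/2-f^2$.

If the machine does not halt, faithful play fits before time 1, is checked almost surely, and achieves $1/2$.

Suppose it halts after $n$ instructions. There is a $\zeta>0$ such that errors at most $\zeta$ in the first $n$ instructions force the correct branches. So, within a bounded number of assertions, every strategy halts or makes an error above $\zeta$. Its success probability is therefore bounded away from $1/2$. □

In a *stochastic timed game* [7], each location belongs to the controller, an adversary or chance. Chance draws a delay uniformly from the set of delays that enable some edge. This set may be a union of intervals. The value is the supremal probability of reaching the target that the controller can guarantee.

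**Theorem 5.** *For every $\beta\in(0,1/2)$ there are fixed $k$ and $T$ for which no algorithm distinguishes $k$-clock stochastic timed games with time-bounded value at least $1-\beta$ from those with value at most $\beta$.*

*Proof.* Give register $i$ the *level* $X_i=-\log_2(\text{length})$. The controller may write registers and assert $X_i-X_j=c$, for $c\in\{0,1\}$. After each assertion, the adversary may immediately challenge it.

In a challenge, for $m=1,\dots,T-1$, chance draws a time from the union of the translates by $m$ of the two registers. Each draw independently hits register $i$ with probability $1/(1+2^{X_i-X_j})$. For $T$ depending only on $\beta$, a frequency test accepts an exact assertion with probability at least $1-\beta$. It accepts one with error above $0.1$ with probability at most $\beta$. The controller wins if the test accepts, and loses otherwise.

It now suffices to give a program with two properties. If the machine halts, it can be completed with exact assertions. If it can be completed with errors at most $0.1$, the machine halts. Completion wins, and the adversary challenges the first larger error.

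Write a base register once, and let the *value* of a register be its level minus the base level. A *pointer* starts at the base. To *advance* it, write a spare register, assert that its level is one higher, and make it the pointer.

To *repeat a body $a$ times*, advance a new pointer at least once, executing the body after each advance. When the controller chooses to stop, assert that the pointer equals register $a$. With $n$ advances and errors at most $0.1$, we have $|a-n|\le0.1(n+1)$, so $a/n\in[0.8,1.2]$.

The test $\mathrm{Mul}(a,b,c)$ nests loops over $a$ and $b$, advances a third pointer in the inner body, and finally asserts that this pointer equals $c$. It can be passed exactly when $c=ab$ for positive integers. If it is passed with errors at most $0.1$, then
$$a,b,c\ge0.8\qquad\text{and}\qquad 1/2\le c/(ab)\le2 .$$

The controller writes a value $W$ and represents a counter $c$ by $W^c$, initially asserted to be 1. An increment writes $a'$ and tests $\mathrm{Mul}(a,W,a')$. A decrement writes $a'$ and tests $\mathrm{Mul}(a',W,a)$. A zero branch asserts $a=1$.

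The program also keeps a *fuel* value $F$, initially $W$, and a constant $f$ obtained by five advances. Once per instruction, and twice at the end, it writes $F'$, tests $\mathrm{Mul}(F',f,F)$ and replaces $F$ by $F'$. A fixed number of registers suffices.

If the machine halts after $n$ instructions, $W=5^{n+2}$ gives an exact run. A high enough base level makes all its writes fit before time 1.

Conversely, take a completed run of $n$ instructions with errors at most $0.1$. Since $f\ge4$, each fuel test at least halves $F$. Hence $W\ge0.8\cdot2^{n+2}>3\cdot2^n$. Each counter register stays within a factor $1.2\cdot2^n$ of $W^c$, where $c$ is the number of increments minus the number of decrements.

A zero branch with $c\ge1$ would therefore assert that a value above $2.5$ is 1. A decrement from $c=0$ would give a value below $0.4$, which cannot pass Mul. So every branch is correct, and the machine halts. □

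## 6 Conclusion

Near-optimal time-bounded synthesis is computable for turn-based PTMDPs, with any number of clocks and without excluding Zeno behaviour. The proof suggests that partition-based learners should be able to split on ratios of time differences, since the value is uniformly continuous in those coordinates.

Our algorithm is a search, and we give no bound on its running time. Theorem 3 limits the length of runs, but does not rule out computing the value in elementary time. We have not treated prices on transitions, or controllers that interrupt a race at a freely chosen time. Theorem 5 uses both an adversary and delay sets that are not intervals, and we leave open whether either alone prevents approximation.

## Bibliography

[1] S. Akshay, P. Bouyer, S. N. Krishna, L. Manasa, and A. Trivedi. Stochastic timed games revisited. In *MFCS 2016*. arXiv:1607.05671.

[2] S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*, 45(5), 1998.

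[3] J.-B. Baillon and R. E. Bruck. The rate of asymptotic regularity is $O(1/\sqrt n)$. In *Theory and Applications of Nonlinear Operators of Accretive and Monotone Type*. Dekker, 1996.

[4] N. Bertrand, P. Bouyer, T. Brihaye, and P. Carlier. When are stochastic transition systems tameable? *J. Log. Algebr. Methods Program.*, 99, 2018.

[5] N. Bertrand, P. Bouyer, T. Brihaye, Q. Menet, C. Baier, M. Größer, and M. Jurdziński. Stochastic timed automata. *Log. Methods Comput. Sci.*, 10(4), 2014.

[6] N. Bertrand and S. Schewe. Playing optimally on timed automata with random delays. In *FORMATS 2012*.

[7] P. Bouyer and V. Forejt. Reachability in stochastic timed games. In *ICALP 2009*.

[8] T. Brázdil, K. Chatterjee, M. Chmelík, V. Forejt, J. Křetínský, M. Kwiatkowska, D. Parker, and M. Ujma. Verification of Markov decision processes using learning algorithms. In *ATVA 2014*.

[9] A. David, P. G. Jensen, K. G. Larsen, A. Legay, D. Lime, M. G. Sørensen, and J. H. Taankvist. On time with minimal expected cost! In *ATVA 2014*.

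[10] A. David, P. G. Jensen, K. G. Larsen, M. Mikučionis, and J. H. Taankvist. Uppaal Stratego. In *TACAS 2015*.

[11] L. de Alfaro. *Formal Verification of Probabilistic Systems*. PhD thesis, Stanford University, 1997.

[12] J. Fearnley, M. Rabe, S. Schewe, and L. Zhang. Efficient approximation of optimal control for continuous-time Markov games. arXiv:1011.0397.

[13] W. Fulton and R. MacPherson. A compactification of configuration spaces. *Ann. of Math.*, 139, 1994.

[14] S. Haddad and B. Monmege. Interval iteration algorithm for MDPs and IMDPs. *Theor. Comput. Sci.*, 735, 2018.

[15] M. Jaeger, G. Bacci, G. Bacci, K. G. Larsen, and P. G. Jensen. Approximating Euclidean by imprecise Markov decision processes. arXiv:2006.14923, 2020.

[16] M. Jaeger, P. G. Jensen, K. G. Larsen, A. Legay, S. Sedwards, and J. H. Taankvist. Teaching Stratego to play ball: Optimal synthesis for continuous space MDPs. In *ATVA 2019*.

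[17] D. P. Sinha. Manifold-theoretic compactifications of configuration spaces. *Selecta Math.*, 10, 2004.

[18] I. Vialard and J. Ouaknine. Approximating the value of time-bounded weighted timed games. arXiv:2610.21487, 2026.
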